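# Sharp Stagnation Bounds for Probabilistic Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic direct search is known to miss the solution set of a convex problem with positive probability when its polling sets are $p$-probabilistically ascent with $p$ above a threshold $p_*$. We determine how severe this failure is. For polling directions spread over the sphere, as in the standard implementation, the probability of ever reducing the distance to the solution set by a factor $\varepsilon$ is at most $3\varepsilon^{\kappa(p-p_*)d}$. Here $d\ge2$ is the codimension of the solution set, and $\kappa>0$ is independent of the objective, the dimension, the starting point, the initial step size, and the forcing function. With a unique minimizer in $\mathbb R^n$, an infinite run thus gains on average only a fraction $O(1/n)$ of the initial distance. The same exponent applies at nondegenerate local minimizers of nonconvex functions, and it is tight up to a constant factor on every smooth strongly convex function. On such functions, the number of iterations needed at the threshold itself is of exact order $n^2\log^2(1/\varepsilon)$.

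**Keywords:** Derivative-free optimization, Direct search, Non-convergence analysis, Hitting probability, Supermartingale

## 1 Introduction

We study probabilistic direct search for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

The method, due to Gratton et al. [5], tries a few random directions at each iteration. It multiplies the step size by $\gamma\ge1$ if one of them decreases $f$ sufficiently, and by $\theta\in(0,1)$ otherwise. Its standard implementation draws $m$ independent uniform directions. On smooth problems, this implementation converges almost surely if $m>\log_2(1-\log\theta/\log\gamma)$, that is, if $p=2^{-m}$ is smaller than

$$p_*=\frac{\log\gamma}{\log(\gamma/\theta)}.$$

Huang and Zhang [7] prove a converse. If $f$ is convex and each polling set lacks a descent direction with probability at least $p>p_*$, then the method fails with positive probability from distant starting points. The revised version [8] allows any non-stationary starting point, bounds the failure probability from below, and treats nonsmooth functions. Both versions bound the length of the trajectory by a scalar random series, so their estimates do not involve the dimension. Neither covers the standard implementation with $2^{-m}=p_*$.

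A method that fails with positive probability may still be useful, since a few independent runs could repair it. This leaves two questions. How likely is the method to make any substantial progress when $p>p_*$? How does it behave when $p=p_*$?

We answer both. Suppose that $f$ is convex with a unique minimizer $x_*$. For the standard implementation with $p>p_*$, our main result (Theorem 3.1) gives

$$\mathbb P\Big(\inf_{k\ge0}\|X_k-x_*\|\le\varepsilon\|x_0-x_*\|\Big)\le 3\,\varepsilon^{\kappa(p-p_*)n}\qquad\text{for all }\varepsilon\in(0,1), \tag{1.2}$$

where $\kappa$ depends only on $m$, $\theta$, and $\gamma$. Letting $\varepsilon\to0$ shows that convergence has probability zero, but (1.2) says much more. Even halving the distance is exponentially unlikely in $n$, whatever the convex objective and however well the initial step size is tuned.

We also prove matching bounds in the opposite direction. Let $T_\varepsilon$ be the first iteration at which the distance has been reduced by the factor $\varepsilon$. On smooth strongly convex functions, the following orders are exact for small $\varepsilon$, with constants independent of $n$.

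| Regime | Behavior of $T_\varepsilon$ |
|---|---|
| $p>p_*$ | $-\log\mathbb P(T_\varepsilon<\infty)$ has order $(p-p_*)\,n\log(1/\varepsilon)$ |
| $p=p_*$ | $T_\varepsilon$ has order $n^2\log^2(1/\varepsilon)$ in probability |
| $p<p_*$ | $\mathbb E\,T_\varepsilon$ has order $n\log(1/\varepsilon)/(p_*-p)$ |

The middle row includes the natural choice $m=1$, $\theta=1/2$, $\gamma=2$.

Section 2 reviews related work and fixes the setting. Section 3 proves (1.2) and its extensions to general solution sets, function values, and nonconvex objectives. Section 4 proves tightness, and Section 5 concludes. An integral estimate is deferred to Appendix A.

## 2 Preliminaries

The role of the dimension in isotropic search has been studied extensively for evolution strategies. Jägersküpper [9] shows that such methods need a number of samples at least linear in $n$ to reduce the error by a constant factor. Akimoto, Auger, and Glasmachers [1] obtain the expected hitting time $\Theta(n\log(1/\varepsilon))$ for the $(1+1)$ evolution strategy on $\|x\|^2$, and Morinaga et al. [10] treat strongly convex functions. These results bound the time needed for progress, whereas (1.2) limits the progress made in unlimited time.

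We borrow several ideas. Comparing a step with an exact line search comes from Jägersküpper's work. A potential that couples the distance with a normalized step size appears in [1], although ours has a different form and serves the opposite purpose. Section 4 combines iteration counting in the style of [3, 5] with the random walk of [7] and a classical exponential change of measure [11].

### 2.1 The algorithm

Throughout, $f$ is Borel measurable. A forcing function is a nondecreasing $\rho:(0,\infty)\to(0,\infty)$ with $\rho(\alpha)=o(\alpha)$ as $\alpha\to0$.

**Algorithm 2.1** (Probabilistic direct search). Given $X_0=x_0$, $A_0=\alpha_0>0$, $\theta\in(0,1)$, $\gamma\ge1$, and a forcing function $\rho$, repeat the following for $k=0,1,\dots$

1. Draw a finite nonempty set $\mathfrak D_k$ of unit vectors.
2. If $f(X_k)-f(X_k+A_ku)>\rho(A_k)$ for some $u\in\mathfrak D_k$, accept one such $u$, and put $X_{k+1}=X_k+A_ku$ and $A_{k+1}=\gamma A_k$. The iteration is *successful*.
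3. Otherwise, put $X_{k+1}=X_k$ and $A_{k+1}=\theta A_k$. The iteration is *unsuccessful*.

The rule for choosing $u$ is arbitrary. We fix a filtration $\{\mathcal F_k\}$, with $\mathcal F_{-1}$ trivial, such that $\mathfrak D_k$ and $X_{k+1}$ are $\mathcal F_k$-measurable. Relations between random variables are meant almost surely. We write $G_k=\nabla f(X_k)$ when $f$ is differentiable, $t_+=\max\{t,0\}$, and

$$\ell=\log(\gamma/\theta).$$

The uniform distribution on the unit sphere is denoted by $\nu$. *Uniform polling* means that $\mathfrak D_k$ consists of $m$ independent samples from $\nu$, independent of $\mathcal F_{k-1}$. The codimension of a convex set is that of its affine hull.

### 2.2 The existing non-convergence theorem

**Definition 2.1** ([7, Definition 3.1]). For differentiable $f$, the sequence $\{\mathfrak D_k\}$ is *$p$-probabilistically ascent* if

$$\mathbb P\big(u^{\mathsf T}G_k\ge0\text{ for all }u\in\mathfrak D_k\mid\mathcal F_{k-1}\big)\ge p\qquad\text{for all }k\ge0.$$

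This is an equivalent form of the original definition, which uses the cosine measure.

**Theorem 2.1** ([7, Theorem 3.2]). *Let $f$ be convex and differentiable with solution set $\mathcal S$, and let $\{\mathfrak D_k\}$ be $p$-probabilistically ascent with $p>p_*$. If $\operatorname{dist}(x_0,\mathcal S)>\alpha_0/(1-\theta)$, then $\mathbb P(\liminf_k\operatorname{dist}(X_k,\mathcal S)=0)<1$.*

In [8], the condition on the starting point is relaxed to $x_0\notin\mathcal S$.

## 3 Stagnation of the iterates

For the dimension to matter, the directions must not concentrate on a small part of the sphere.

**Definition 3.1.** Let $m\ge1$. The sequence $\{\mathfrak D_k\}$ is *$m$-dispersed* if, for all $k\ge0$ and all Borel functions $\varphi\ge0$,

$$\mathbb E\Big(\sum_{u\in\mathfrak D_k}\varphi(u)\,\Big|\,\mathcal F_{k-1}\Big)\le m\int\varphi\,\mathrm d\nu. \tag{3.1}$$

By the monotone class theorem, (3.1) remains valid when $\varphi$ also depends on $\mathcal F_{k-1}$-measurable parameters. Any $m$ directions that are each conditionally uniform satisfy (3.1), however they depend on one another.

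In the main theorem, the objective enters only through the condition

$$\mathbb P(\text{iteration }k\text{ is unsuccessful}\mid\mathcal F_{k-1})\ge p>0\qquad\text{for all }k\ge0. \tag{3.2}$$

**Lemma 3.1.** *Condition (3.2) holds in each of the following cases.*

*(a) $f$ is convex and differentiable, and $\{\mathfrak D_k\}$ is $p$-probabilistically ascent with $p>0$.*

*(b) $f$ is quasiconvex, the polling is uniform, and $p=2^{-m}$.*

**Proof.** In case (a), $u^{\mathsf T}G_k\ge0$ implies $f(X_k+A_ku)\ge f(X_k)$. In case (b), the convex set $\{x:f(x)<f(X_k)\}$ does not contain $X_k$, so it lies in a closed half-space whose boundary passes through $X_k$. Given $\mathcal F_{k-1}$, the $m$ directions therefore fail independently, each with probability at least $1/2$. □

We will use the constants

$$K=\frac{448\,m\,(\gamma/\theta)^{1/8}}{p\,(1-\sqrt\theta)^2},\qquad \kappa_0=\frac1{2(\mathrm e^{K/2}-1)},\qquad \kappa=\kappa_0\min\Big\{\frac18,\frac8\ell\Big\}, \tag{3.3}$$

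which do not degenerate as $p-p_*\to0$. We also define

$$M(s)=\max\{1,\ p\theta^s+(1-p)\gamma^s\},\qquad \psi(\sigma)=\min\{\sigma,\sigma^{-1/2}\}.$$

Section 3.1 develops the tools, and Section 3.2 proves the main theorem. Sections 3.3 and 3.4 treat function values and nonconvex objectives.

### 3.1 A supermartingale for the total progress

The first lemma says that a step makes little progress unless its normalized length $\sigma$ is of order one. It is proved in Appendix A.

**Lemma 3.2.** *Let $\mathcal S\subset\mathbb R^n$ be a nonempty closed convex set of codimension $d\ge2$. Let $r=\operatorname{dist}(x,\mathcal S)>0$, $\alpha>0$, and $\sigma=\alpha d/(r\sqrt n)$. Then*

$$\int\bigg[\Big(\frac{r}{\operatorname{dist}(x+\alpha u,\mathcal S)}\Big)^{d/8}-1\bigg]_+\mathrm d\nu(u)\le7\psi(\sigma).$$

The next lemma converts such a one-step estimate into a bound for the whole run. The idea is that $\log\sigma$ keeps fluctuating, so a concave function of it loses value on average. We design this function so that its loss pays for the expected progress at every value of $\sigma$.

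**Lemma 3.3.** *Assume (3.2), and let $d\ge2$ be a real number. Let $R$ be a Borel function with $R_k=R(X_k)>0$ for all $k$. Put $Z_k=\max\{1,R_k/R_{k+1}\}$, and let $\sigma_k$ be a fixed positive multiple of $A_k/R_k$. Suppose that*

$$\mathbb E\big(Z_k^{d/8}-1\mid\mathcal F_{k-1}\big)\le7m\,\psi(\sigma_k)\qquad\text{for all }k\ge0. \tag{3.4}$$

*Then, for all $s\in(0,1/8]$, $\varepsilon\in(0,1)$, and $k\ge0$,*

$$\mathbb P\Big(\min_{j\le k}R_j\le\varepsilon R_0\Big)\le3M(s)^k\varepsilon^{\kappa_0sd}. \tag{3.5}$$

*If $p>p_*$, then also*

$$\mathbb P\Big(\inf_{j\ge0}R_j\le\varepsilon R_0\Big)\le3\varepsilon^{\kappa(p-p_*)d}. \tag{3.6}$$

**Proof.** *Step 1: the potential.* Put $\eta=1/(\mathrm e^{K/d}-1)$ and $\beta=s\eta$. Convexity of the exponential gives $\kappa_0d\le\eta\le d/K$. For $y\in\mathbb R$, define

$$w(y)=\frac1{1+\mathrm e^{y/2}},\qquad \lambda(y)=\eta\big(\mathrm e^{Kw(y)/d}-1\big),\qquad h(y)=\exp\Big(s\int_0^y\lambda(t)\,\mathrm dt\Big).$$

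The function $\lambda$ is decreasing, and $0<\lambda\le w<1$, again by convexity. Hence $h$ is increasing and log-concave. Since $\int_0^\infty w=\log4$,

$$\min\{1,\mathrm e^{sy}\}\le h(y)\le4^s\le2. \tag{3.7}$$

Set

$$W_k=R_k^{-\beta}h(\log\sigma_k),\qquad V_k=R_k^{-\beta}+W_k.$$

Then $R_k^{-\beta}\le V_k\le3R_k^{-\beta}$. We will show that

$$\mathbb E(V_{k+1}\mid\mathcal F_{k-1})\le M(s)V_k. \tag{3.8}$$

Fix $k$ and abbreviate

$$y=\log\sigma_k,\qquad\lambda=\lambda(y),\qquad b=s(\lambda+\eta),\qquad\chi=\mathrm e^{-|y|/2}.$$

These quantities are $\mathcal F_{k-1}$-measurable, and $\beta\le b\le(1+d/K)/8\le d/8$. Convexity in the exponent gives $Z_k^b-1\le(8b/d)(Z_k^{d/8}-1)$. Moreover, (3.7) gives $\psi(\sigma_k)=\chi\min\{1,\mathrm e^{y/2}\}\le\chi\min\{1,h(y)\}$. Thus (3.4) implies

$$\mathbb E(Z_k^b-1\mid\mathcal F_{k-1})\le\frac{56\,m\,b\chi}{d}\min\{1,h(y)\}. \tag{3.9}$$

*Step 2: an unsuccessful iteration.* For $t\ge0$,

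$$w(y-t)-w(y)\ge\frac{(1-\mathrm e^{-t/2})\,\mathrm e^{y/2}}{(1+\mathrm e^{y/2})^2}\ge\frac\chi4(1-\mathrm e^{-t/2}),$$

and therefore

$$\lambda(y-t)-\lambda=(\lambda+\eta)\big(\mathrm e^{K[w(y-t)-w(y)]/d}-1\big)\ge(\lambda+\eta)\frac{K\chi}{4d}(1-\mathrm e^{-t/2}).$$

Let $a=\log(1/\theta)$. Since

$$\int_0^a(1-\mathrm e^{-t/2})\,\mathrm dt=2\int_{\sqrt\theta}^1\frac{1-x}{x}\,\mathrm dx\ge(1-\sqrt\theta)^2,$$

we obtain

$$\Delta:=s\int_0^a[\lambda(y-t)-\lambda]\,\mathrm dt\ge\frac{K(1-\sqrt\theta)^2\,b\chi}{4d}. \tag{3.10}$$

If iteration $k$ is unsuccessful, then $W_{k+1}/W_k=h(y-a)/h(y)=\theta^{s\lambda}\mathrm e^{-\Delta}$. This ratio is at least $\theta^s$ because $\lambda(\cdot)\le1$. From $\mathrm e^\Delta\ge1+\Delta$, we conclude that

$$W_{k+1}/W_k\le\theta^{s\lambda}-\theta^s\Delta. \tag{3.11}$$

*Step 3: a successful iteration.* In this case $\log\sigma_{k+1}\le y+\log(\gamma Z_k)$. Monotonicity and log-concavity of $h$ yield

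$$W_{k+1}/W_k\le Z_k^\beta(\gamma Z_k)^{s\lambda}=\gamma^{s\lambda}Z_k^b\le\gamma^{s\lambda}+\gamma^s(Z_k^b-1). \tag{3.12}$$

*Step 4: taking expectations.* The right-hand side of (3.11) is at most $\gamma^{s\lambda}$. Hence (3.2), (3.9), (3.11), and (3.12) give

$$\frac{\mathbb E(W_{k+1}\mid\mathcal F_{k-1})}{W_k}\le p\theta^{s\lambda}+(1-p)\gamma^{s\lambda}-p\theta^s\Delta+\frac{56\,m\gamma^sb\chi}d.$$

The first two terms sum to at most $M(s)$, by convexity in $\lambda\in[0,1]$. By (3.3) and (3.10), $p\theta^s\Delta\ge112\,m\gamma^sb\chi/d$. Consequently,

$$\mathbb E(W_{k+1}\mid\mathcal F_{k-1})\le M(s)W_k-\frac{56\,m\,b\chi}dW_k.$$

On the other hand, $R_{k+1}^{-\beta}\le R_k^{-\beta}Z_k^b$, so (3.9) gives

$$\mathbb E(R_{k+1}^{-\beta}\mid\mathcal F_{k-1})\le R_k^{-\beta}+\frac{56\,m\,b\chi}dW_k.$$

Adding the last two inequalities proves (3.8).

*Step 5: conclusion.* The process $V_j/M(s)^j$ is a nonnegative supermartingale with initial value at most $3R_0^{-\beta}$. On the event in (3.5), it reaches the level $M(s)^{-k}(\varepsilon R_0)^{-\beta}$. The maximal inequality for nonnegative supermartingales [4] bounds the probability of this event by $3M(s)^k\varepsilon^\beta$. As $\beta\ge\kappa_0sd$, this proves (3.5).

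Hoeffding's lemma [6], applied to a variable that equals $\log\theta$ with probability $p$ and $\log\gamma$ otherwise, gives

$$p\theta^s+(1-p)\gamma^s\le\exp\big(s\ell(p_*-p)+s^2\ell^2/8\big). \tag{3.13}$$

If $p>p_*$, it follows that $M(s)=1$ for $s=(p-p_*)\min\{1/8,8/\ell\}$. To get (3.6), apply (3.5) with this $s$ and with $\varepsilon'\in(\varepsilon,1)$, let $k\to\infty$, and then let $\varepsilon'\downarrow\varepsilon$. □

### 3.2 Distance to the solution set

Given a set $\mathcal S$, let

$$T_\varepsilon=\inf\{k\ge0:\operatorname{dist}(X_k,\mathcal S)\le\varepsilon\operatorname{dist}(x_0,\mathcal S)\}.$$

We can now state the main result. By Lemma 3.1, it applies in the setting of Theorem 2.1 whenever the polling sets are dispersed and the solution set has codimension at least two.

**Theorem 3.1.** *Let $\{\mathfrak D_k\}$ be $m$-dispersed, and assume (3.2). Let $\mathcal S$ be a nonempty closed convex set of codimension $d\ge2$. For every $x_0\notin\mathcal S$, $\alpha_0>0$, and $\varepsilon\in(0,1)$, the following statements hold.*

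*(a) If $p>p_*$, then*

$$\mathbb P\Big(\inf_{k\ge0}\operatorname{dist}(X_k,\mathcal S)\le\varepsilon\operatorname{dist}(x_0,\mathcal S)\Big)\le3\,\varepsilon^{\kappa(p-p_*)d}.$$

*(b) If $p\le p_*$, put $D=d\log(1/\varepsilon)$. For every $k\ge1$ with $2\ell(p_*-p)k\le\kappa_0D$,*

$$\mathbb P(T_\varepsilon\le k)\le3\exp\Big(-\min\Big\{\frac{\kappa_0D}{32},\ \frac{\kappa_0^2D^2}{2\ell^2k}\Big\}\Big).$$

**Proof.** Take $R=\operatorname{dist}(\cdot,\mathcal S)$ and $\sigma_k=A_kd/(R_k\sqrt n)$. The affine hull of $\mathcal S$ meets every sphere in a null set, so (3.1) gives $R_k>0$ for all $k$. Whichever direction is accepted,

$$Z_k^{d/8}-1\le\sum_{u\in\mathfrak D_k}\Big[\big(R_k/R(X_k+A_ku)\big)^{d/8}-1\Big]_+.$$

Thus (3.1) and Lemma 3.2 imply (3.4), and part (a) is (3.6).

For part (b), choose $s=\min\{1/8,\ 2\kappa_0D/(\ell^2k)\}$. By (3.13),

$$k\log M(s)\le ks\ell(p_*-p)+\frac{ks^2\ell^2}8\le\frac{\kappa_0sD}2+\frac{\kappa_0sD}4.$$

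Hence (3.5) gives $\mathbb P(T_\varepsilon\le k)\le3\exp(-\kappa_0sD/4)$, which is the claim. □

**Corollary 3.1.** *Let $n\ge2$, and let $f$ be quasiconvex with a unique minimizer $x_*\ne x_0$. Under uniform polling with $p=2^{-m}>p_*$, inequality (1.2) holds, and*

$$\mathbb E\bigg(\log\frac{\|x_0-x_*\|}{\inf_k\|X_k-x_*\|}\bigg)\le\frac3{\kappa(p-p_*)n}.$$

**Proof.** Lemma 3.1(b) and Theorem 3.1(a) with $\mathcal S=\{x_*\}$ give (1.2). Put $\varepsilon=\mathrm e^{-t}$ and integrate over $t>0$. □

**Remark 3.1.** Repeating the run from $x_0$ is not a practical remedy. By (1.2) and a union bound, at least $2^{\kappa(p-p_*)n}/6$ runs are needed for one of them to halve the distance with probability $1/2$. This holds even if each run uses its own initial step size and forcing function.

**Remark 3.2.** We have not optimized (3.3), and $\kappa_0$ is very small. The proof gives (3.5) with the exponent $s/(\mathrm e^{K/d}-1)\ge s(d/K-1/2)$, which is much better for large $d$.

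### 3.3 Function values

If the solution set has interior points, the algorithm may land in it, and no bound that vanishes with $\varepsilon$ can hold. For smooth convex functions, progress is still exponentially unlikely, with no assumption on the solution set.

**Theorem 3.2.** *Let $f$ be convex with an $L$-Lipschitz gradient, let $\delta_0=f(x_0)-\inf f\in(0,\infty)$, and let $\rho(\alpha)\ge c\alpha^2$ with $c>0$. If $\{\mathfrak D_k\}$ is $m$-dispersed and $p$-probabilistically ascent with $p>p_*$, then*

$$\mathbb P\Big(\lim_{k\to\infty}f(X_k)\le f(x_0)-t\delta_0\Big)\le3\exp\Big(-\frac{\kappa(p-p_*)\,c\,n\,t}{4L}\Big)\qquad\text{for all }t\in(0,1].$$

**Proof.** Put $d=cn/L$. We may assume $d\ge2$, since the bound otherwise exceeds one. Define

$$R_k^2=f(X_k)-\inf f+\delta_0,\qquad\sigma_k=\frac{c\sqrt n\,A_k}{\sqrt L\,R_k}.$$

Then $\delta_0\le R_k^2\le2\delta_0$ and $\|G_k\|^2\le2L(f(X_k)-\inf f)\le LR_k^2$.

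If $G_k=0$, then $Z_k=1$. Otherwise, let $z=z(u)=-\sqrt n\,u^{\mathsf T}G_k/\|G_k\|$. By convexity, an accepted direction satisfies

$$cA_k^2<R_k^2-R_{k+1}^2\le\sqrt{L/n}\,A_kR_kz=R_k^2\sigma_kz/d.$$

It follows that $z>\sigma_k$. Since $R_k^2\le2R_{k+1}^2$, it also follows that $Z_k^2\le1+2\sigma_kz/d$. Therefore

$$Z_k^{d/8}-1\le\mathrm e^{\sigma_kz/8}-1\le\min\{\sigma_kz,1\}\,\mathrm e^{z^2/8}\le\psi(\sigma_k)\,|z|\,\mathrm e^{z^2/8}.$$

Represent $u\sim\nu$ as $g/\|g\|$ with $g$ standard Gaussian. Then $z^2$ is the conditional expectation, given $u$, of the square of a standard normal variable. Thus $\int z^2\,\mathrm d\nu=1$, and Jensen's inequality gives $\int\mathrm e^{z^2/4}\,\mathrm d\nu\le\sqrt2$. The Cauchy–Schwarz inequality and (3.1) now yield (3.4).

On the event in the theorem, $\inf_kR_k^2/R_0^2\le1-t/2\le\mathrm e^{-t/2}$. It remains to apply Lemma 3.1(a) and (3.6) with $\varepsilon=\mathrm e^{-t/4}$. □

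### 3.4 Nonconvex objectives

The exponent in (1.2) does not require global convexity. The next result applies, for example, to any local minimizer of a $C^2$ function at which the Hessian is positive definite, provided that the function is bounded below.

**Theorem 3.3.** *Let $n\ge2$, and let $f$ be continuous and bounded below. Let $x_*\ne x_0$ be a strict local minimizer near which $f$ is convex. Under uniform polling with $p=2^{-m}>p_*$, there is a constant $C$, independent of $\varepsilon$, such that*

$$\mathbb P\Big(\inf_{k\ge0}\|X_k-x_*\|\le\varepsilon\Big)\le C\varepsilon^{\kappa(p-p_*)n}\qquad\text{for all }\varepsilon>0.$$

**Proof.** Write $R_k=\|X_k-x_*\|$ and $\beta=\kappa(p-p_*)n\le n/8$. Take a closed ball $\mathcal B$ of radius $2b$ about $x_*$ on which $f$ is convex and is minimized only at $x_*$. Choose $0<r<\min\{b,R_0\}$ such that

$$\max_{\|x-x_*\|\le r}f(x)<\min\Big\{f(x_*)+\rho(b),\ \min_{b\le\|x-x_*\|\le2b}f(x)\Big\}.$$

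It suffices to treat $\varepsilon<r$. Let $\tau=\inf\{k:R_k\le r\}$. If $k\ge\tau$ and $X_k\in\mathcal B$, then $R_k<b$, because $f(X_k)$ is nonincreasing. A step from such a point out of $\mathcal B$ is longer than $b$, so it brings the objective below $f(x_*)$. The iterates then never return to $\mathcal B$.

Let $\tilde f$ equal $f$ on $\mathcal B$ and $\max_{\mathcal B}f$ elsewhere. This function is quasiconvex. From time $\tau$ until they leave $\mathcal B$, the iterates coincide with those of a run on $\tilde f$ that uses the same polling sets and copies the accepted directions. Applying (1.2) to that run, conditionally on the history at time $\tau$, gives

$$\mathbb P\Big(\inf_kR_k\le\varepsilon\Big)\le3\varepsilon^\beta\,\mathbb E\big(R_\tau^{-\beta}\mathbb 1(\tau<\infty)\big).$$

We must show that this expectation is finite. At most $(f(x_0)-\inf f)/\rho(\theta r/(2\gamma))$ successful iterations have $A_k>\theta r/(2\gamma)$. Only these iterations increase $[\log(2A_k/(\theta r))]_+$, each by at most $\log\gamma$. Every unsuccessful iteration with $A_k>r/2$ decreases the same quantity by $\log(1/\theta)$. Hence the number of iterations with $A_k>r/2$ is bounded by a deterministic constant $J$.

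If $R_\tau<r/2$, then $k=\tau-1$ satisfies $R_k>r$ and $A_k>r/2$. The verification of (3.4) in Theorem 3.1 used no property of $f$, and $\psi\le1$. Thus $\mathbb E(R_{k+1}^{-\beta}\mid\mathcal F_{k-1})\le(1+7m)R_k^{-\beta}$. Summing over the iterations with $R_k>r$ and $A_k>r/2$, we obtain

$$\mathbb E\big(R_\tau^{-\beta}\mathbb 1(\tau<\infty)\big)\le(2/r)^\beta+(1+7m)Jr^{-\beta}.\qquad\square$$

## 4 Tightness of the stagnation bounds

We now show that Theorem 3.1 has the right dependence on $n$, $\varepsilon$, and $p-p_*$, on every smooth strongly convex function.

**Assumption 4.1.** We have $n\ge2$, $\gamma>1$, and $\rho(\alpha)=c\alpha^2$ with $c>0$. The function $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and minimizer $x_*\ne x_0$. The polling is uniform, and the accepted direction is a Borel function of the directions drawn so far.

Let $\mathcal S=\{x_*\}$, $p=2^{-m}$, $\varepsilon\in(0,1)$, and

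$$N=1+\bigg|\log\frac{\sqrt n\,\alpha_0}{\|x_0-x_*\|}\bigg|+n\log\frac{L}{\mu\varepsilon^2}.$$

In this section, $C$ denotes constants that depend only on $m,\theta,\gamma,c,\mu,L$. They stay bounded when $(\theta,\gamma)$ ranges over a compact subset of $(0,1)\times(1,\infty)$, so they do not blow up near the threshold.

We work on the canonical space of sequences of directions, with its natural filtration. Put $\delta_k=f(X_k)-f(x_*)$, which is almost surely positive, and

$$T=\inf\{k:\delta_k\le\mu\varepsilon^2\delta_0/L\}.$$

Strong convexity and smoothness give $T_\varepsilon\le T$. Following [7], let $Y_k$ be the indicator that $u^{\mathsf T}G_k\ge0$ for all $u\in\mathfrak D_k$, and set

$$S_k=\sum_{j<k}\big[Y_j\log\theta+(1-Y_j)\log\gamma\big].$$

Since $\mathbb P(Y_k=1\mid\mathcal F_{k-1})=p$, this is a random walk with mean increment $\ell(p_*-p)$.

Let $\Lambda(s)=p\theta^s+(1-p)\gamma^s$. If $s\ge0$ and $\Lambda(s)=1$, then $\mathrm e^{sS_k}$ is a martingale. By Kolmogorov's extension theorem, there is a probability measure $\mathbb P_s$ with density $\mathrm e^{sS_k}$ on $\mathcal F_{k-1}$ for every $k$. In particular, $\mathbb P_0=\mathbb P$.

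The key fact is that the walk cannot rise far before time $T$.

**Lemma 4.1.** *Under Assumption 4.1, let $S^*=\sup_{k\ge0}S_{\min\{k,T\}}$. For every $s\ge0$ with $\Lambda(s)=1$, we have $\mathbb E_sS^*\le CN$.*

**Proof.** Call iteration $k$ *wasted* if it is unsuccessful although $Y_k=0$. Since $Y_k=1$ forces an unsuccessful iteration,

$$S_k=\log(A_k/\alpha_0)+\ell\cdot\#\{j<k:\ j\text{ is wasted}\}. \tag{4.1}$$

With $\bar c=c+L/2$, define

$$\tau_k=\bar cA_k\sqrt{\frac n{2\mu\delta_k}},\qquad P_k=n\log\frac{\delta_k}{\delta_{k+1}}\ge n\,\frac{\delta_k-\delta_{k+1}}{\delta_k}.$$

Then $|\log\tau_0|\le CN$, and

$$\sum_{j<k}P_j\le N\qquad\text{for all }k<T. \tag{4.2}$$

*Large steps.* Let $H_k=[\log(4\tau_k/\theta)]_+$. An unsuccessful iteration does not increase $H_k$, and it decreases $H_k$ by $\log(1/\theta)$ if $\tau_k>1/4$.

At a successful iteration, $\log\tau_{k+1}=\log(\gamma\tau_k)+P_k/(2n)$, and sufficient decrease gives $P_k\ge2c\mu\tau_k^2/\bar c^2$. If $\gamma\tau_k\le\theta/4$, then $H_{k+1}\le P_k/(2n)$. Otherwise $P_k\ge1/C$, so $H_{k+1}-H_k\le\log\gamma+P_k/(2n)\le CP_k$. Summing and using (4.2), we find that

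$$H_k+\log(1/\theta)\cdot\#\{j<k:\ j\text{ is unsuccessful},\ \tau_j>1/4\}\le CN\qquad\text{for all }k<T.$$

We also have $\log(A_k/\alpha_0)\le\log(\tau_k/\tau_0)\le H_k+|\log\tau_0|$, and $S_T\le S_{T-1}+\log\gamma$ if $T<\infty$. Therefore (4.1) gives

$$S^*\le CN+\ell B,\qquad B=\#\{k<T:\ k\text{ is wasted},\ \tau_k\le1/4\}. \tag{4.3}$$

*Small steps.* Let $z(u)=-\sqrt n\,u^{\mathsf T}G_k/\|G_k\|$. We have

$$\nu(0<z\le t)\le t/2\qquad\text{for all }t\in[0,1]. \tag{4.4}$$

Indeed, for $n=2$ the left-hand side equals $\arcsin(t/\sqrt2)/\pi$. For $n\ge3$, the density of $z$ is at most $\Gamma(n/2)/[\sqrt{n\pi}\,\Gamma((n-1)/2)]\le(2\pi)^{-1/2}$. By symmetry, (4.4) implies $\nu(z>1/2)\ge1/4$.

Since $\|G_k\|^2\ge2\mu\delta_k$, every direction with $z(u)\ge0$ satisfies

$$f(X_k)-f(X_k+A_ku)\ge A_k^2\big(\bar c\,z(u)/\tau_k-L/2\big). \tag{4.5}$$

In particular, $z(u)>\tau_k$ guarantees sufficient decrease. A wasted iteration must therefore poll a direction with $0<z(u)\le\tau_k$.

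Let $E_k$ be the event that $z(u)>1/2$ for all $u\in\mathfrak D_k$. Both $E_k$ and the event that $k$ is wasted lie in $\{Y_k=0\}$, where the one-step density of $\mathbb P_s$ is $\gamma^s$. Hence, on $\{\tau_k\le1/4\}$,

$$\mathbb P_s(k\text{ is wasted}\mid\mathcal F_{k-1})\le\frac{\gamma^sm\tau_k}2\le\frac{m4^m}2\,\tau_k\,\mathbb P_s(E_k\mid\mathcal F_{k-1}).$$

On $E_k\cap\{\tau_k\le1/4\}$, the iteration is successful. By (4.5), it decreases $f$ by at least $\bar cA_k^2/(4\tau_k)$, whichever direction is accepted. This means that $P_k\ge\mu\tau_k/(2\bar c)$. As $\{k<T\}\in\mathcal F_{k-1}$,

$$\mathbb E_sB\le\frac{m4^m}2\,\mathbb E_s\sum_{k<T}\tau_k\mathbb 1\big(E_k\cap\{\tau_k\le1/4\}\big)\le\frac{m4^m}2\Big(\frac{2\bar cN}\mu+\frac14\Big).$$

Here we used (4.2), bounding the term $k=T-1$ by $1/4$ when $T$ is finite. Together with (4.3), this proves the lemma. □

**Theorem 4.1.** *Under Assumption 4.1, the following statements hold.*

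*(a) If $p>p_*$, then $\mathbb P(T_\varepsilon<\infty)\ge\exp(-C(p-p_*)N)$.*

*(b) If $p=p_*$, then $\mathbb P(T_\varepsilon>k)\le CN/\sqrt k$ for all $k\ge1$.*

*(c) If $p<p_*$, then $\mathbb E\,T_\varepsilon\le CN/(p_*-p)$.*

**Proof.** It suffices to prove the statements with $T$ in place of $T_\varepsilon$.

(a) We have $\Lambda(0)=1$ and $\Lambda'(0)=-\ell(p-p_*)<0$, while $\Lambda''\ge\frac12\log^2\gamma$ on $[0,\infty)$. Hence $\Lambda(s)=1$ for some $s$ with

$$0<s\le\frac{4\ell(p-p_*)}{\log^2\gamma}.$$

Under $\mathbb P_s$, the increments of $S_k$ are i.i.d. with mean $\Lambda'(s)>0$, so $S_k\to\infty$. Since $S^*$ is finite by Lemma 4.1, we have $\mathbb P_s(T<\infty)=1$. Changing measure on each event $\{T=k\}\in\mathcal F_{k-1}$ and using Jensen's inequality, we get

$$\mathbb P(T<\infty)=\mathbb E_s\mathrm e^{-sS_T}\ge\exp(-s\,\mathbb E_sS^*)\ge\exp(-C(p-p_*)N).$$

(b) The process $Q_j=S_{\min\{j,T\}}$ is a martingale with mean zero. Lemma 4.1 with $s=0$ gives $\mathbb E|Q_j|=2\,\mathbb E(Q_j)_+\le CN$. Burkholder's weak-type inequality [2, Theorem 3.1] states that every martingale with $Q_0=0$ satisfies

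$$\mathbb P\Big(\sum_{j\ge0}(Q_{j+1}-Q_j)^2>t^2\Big)\le\frac3t\sup_j\mathbb E|Q_j|\qquad\text{for all }t>0.$$

In our case the sum is at least $a^2T$, where $a=\min\{\log\gamma,\log(1/\theta)\}$. Take $t=a\sqrt k$.

(c) Wald's identity and Lemma 4.1 give $\ell(p_*-p)\,\mathbb E\min\{k,T\}=\mathbb E\,S_{\min\{k,T\}}\le CN$. Let $k\to\infty$. □

**Corollary 4.1.** *Under Assumption 4.1, put $D=n\log(1/\varepsilon)$. Suppose that $\varepsilon\le1/2$ and $\big|\log(\sqrt n\,\alpha_0/\|x_0-x_*\|)\big|\le D$.*

*(a) If $p>p_*$, then*

$$\varepsilon^{C(p-p_*)n}\le\mathbb P(T_\varepsilon<\infty)\le3\,\varepsilon^{\kappa(p-p_*)n}.$$

*(b) If $p=p_*$, then, for all $t\ge1$,*

$$\mathbb P\big(D^2/t<T_\varepsilon\le tD^2\big)\ge1-\frac C{\sqrt t}-3\mathrm e^{-\min\{D,t\}/C}.$$

*(c) If $p<p_*$ and $(p_*-p)D\ge C$, then*

$$\frac{D}{C(p_*-p)}\le\mathbb E\,T_\varepsilon\le\frac{CD}{p_*-p}.$$

**Proof.** The hypotheses give $N\le CD$. Parts (a) and (b), and the upper bound in (c), follow directly from Theorems 3.1 and 4.1. For the lower bound in (c), take $k=\lfloor\kappa_0D/(2\ell(p_*-p))\rfloor$ in Theorem 3.1(b). If $(p_*-p)D$ is large enough, then $\mathbb P(T_\varepsilon\le k)\le1/2$, so $\mathbb E\,T_\varepsilon\ge(k+1)/2$. □

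**Remark 4.1.** Theorem 3.1 has two hypotheses that Theorem 2.1 does not, namely dispersion and $d\ge2$. Neither can be omitted. Take $f(x)=\|x\|^2/2$, $x_0=e_1$, $\alpha_0=1$, $\rho(1)<1/2$, and $\theta\gamma<1$. Let each $\mathfrak D_k$ consist of $e_1$ or $-e_1$, chosen by an independent fair coin. These sets are $1/2$-probabilistically ascent with $1/2>p_*$, yet $X_1$ is the minimizer with probability $1/2$. For $n\ge2$, only dispersion is violated. For $n=1$, only the condition $d\ge2$ is violated.

## 5 Conclusion

For dispersed polling, the non-convergence found by Huang and Zhang takes a much stronger form. On a convex problem with a unique minimizer and $p>p_*$, the probability of ever reaching relative accuracy $\varepsilon$ is at most $3\varepsilon^{\kappa(p-p_*)n}$, uniformly in the objective and the initialization. On smooth strongly convex problems with uniform polling, this exponent has the correct order. At the threshold the method does reach every accuracy on those problems, but its cost is the square of the usual $n\log(1/\varepsilon)$. The strict inequality in the condition of Gratton et al. is therefore necessary for the usual complexity. Our bounds determine the exponent only up to a constant factor, and its exact value remains to be found.

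## A Proof of Lemma 3.2

**Proof.** In this proof, $\mathbb E$ denotes integration over $u\sim\nu$.

*Geometry.* Let $\bar x$ be the projection of $x$ onto $\mathcal S$, and put $e_1=(\bar x-x)/r$. The normal space of the affine hull of $\mathcal S$ has dimension $d$, so it contains orthonormal vectors $e_2,\dots,e_d$ orthogonal to $e_1$. Every $y\in\mathcal S$ satisfies $e_1^{\mathsf T}(y-\bar x)\ge0$ and $e_i^{\mathsf T}(y-\bar x)=0$ for $2\le i\le d$. Write

$$t=\frac\alpha r,\qquad u_i=e_i^{\mathsf T}u,\qquad v=\sqrt{u_2^2+\dots+u_d^2},\qquad q=\sqrt{u_1^2+v^2},\qquad\xi=\frac{u_1}v.$$

Then

$$\frac{\operatorname{dist}(x+\alpha u,\mathcal S)^2}{r^2}\ge Q:=(1-\xi tv)_+^2+(tv)^2.$$

It suffices to bound $I=\mathbb E(Q^{-d/16}-1)_+$. By the Cauchy–Schwarz inequality, $1\le(1-\xi tv)_++\xi tv\le\sqrt{Q(1+\xi^2)}$, so

$$Q^{-1}\le1+\xi^2. \tag{A.1}$$

We also claim that

$$Q<1\quad\Longrightarrow\quad tq<2\xi. \tag{A.2}$$

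Note that $q=v\sqrt{1+\xi^2}$. If $\xi tv\le1$, then $Q<1$ means $tv(1+\xi^2)<2\xi$, which gives the claim. If $\xi tv>1$, then $Q<1$ gives $tv<1<\xi$, and hence $tq<\sqrt{1+\xi^2}<2\xi$.

*Moments.* The law of $(u_1,\dots,u_d)$ is rotationally invariant. Thus $\xi$ is independent of $q$ and has density proportional to $(1+\xi^2)^{-d/2}$. The variable $\zeta=\xi\sqrt{d/2}$ has density at most $\pi^{-1/2}(1+2\zeta^2/d)^{-d/2}$, because $(1+2\zeta^2/d)^{-d/2}\ge\mathrm e^{-\zeta^2}$. Using $(1+2\zeta^2/d)^{d/2}\ge1+\zeta^2$ and splitting the integrals at $|\zeta|=1$, we get

$$\mathbb E(1+\xi^2)^{d/8}\le\frac1{\sqrt\pi}\int_{\mathbb R}(1+\zeta^2)^{-3/4}\,\mathrm d\zeta\le\frac6{\sqrt\pi}<4 \tag{A.3}$$

and

$$\mathbb E\big[(1+\xi^2)^{d/16}\xi_+^{1/2}\big]\le\frac{(2/d)^{1/4}}{\sqrt\pi}\int_0^\infty\frac{\zeta^{1/2}\,\mathrm d\zeta}{(1+\zeta^2)^{7/8}}\le\frac{14\,(2/d)^{1/4}}{3\sqrt\pi}<\frac72\,d^{-1/4}. \tag{A.4}$$

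Let $\chi_j$ denote the norm of a standard Gaussian vector in $\mathbb R^j$. The product of $q$ and an independent copy of $\chi_n$ is distributed as $\chi_d$. We have $\mathbb E\chi_n^{-1}\ge n^{-1/2}$ and $\mathbb E\chi_d^{-1}=\mathbb E\chi_d/(d-1)\le2/\sqrt d$. Therefore

$$\mathbb E\,q^{-1/2}\le(\mathbb E\,q^{-1})^{1/2}\le\sqrt2\,(n/d)^{1/4}. \tag{A.5}$$

*The bound for short steps.* On $\{Q<1\}$ we have $u_1>0$, and Bernoulli's inequality gives

$$1-Q^{d/16}\le1-(1-tu_1)_+^{d/2}\le\frac{d\,t\,u_1}2.$$

By (A.1), (A.3), the Cauchy–Schwarz inequality, and $\mathbb E u_1^2=1/n$,

$$I\le\frac{d\,t}2\,\mathbb E\big[(1+\xi^2)^{d/16}|u_1|\big]\le\frac{d\,t}{\sqrt n}=\sigma.$$

*The bound for long steps.* By (A.2), $\mathbb 1(Q<1)\le(2\xi_+/(tq))^{1/2}$. Using (A.1), the independence of $\xi$ and $q$, (A.4), and (A.5), we obtain

$$I\le\sqrt{2/t}\;\mathbb E\big[q^{-1/2}\big]\;\mathbb E\big[(1+\xi^2)^{d/16}\xi_+^{1/2}\big]\le7\Big(\frac{\sqrt n}{d\,t}\Big)^{1/2}=7\sigma^{-1/2}.$$

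Both bounds hold for every $\sigma>0$, so $I\le7\psi(\sigma)$. □
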